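\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\Pro}{\mathrm{P}}
\newcommand{\Exp}{\mathrm{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Active Sequential Detection of Asynchronous Changes:\\ Simultaneous Optimality and a Square-Root Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of a fixed number of independent data streams may change from one known distribution to another, at its own unknown time or never, and a single sensor reads one stream per time instant. Alarms are stream-specific and are verified when raised, and the probability of a false alarm at any given instant must not exceed $\alpha$. Assuming finite Kullback-Leibler divergences and a second-moment condition, we construct one policy whose expected time of the $k$th detection exceeds the best possible value by $O(\sqrt{|\log\alpha|})$, uniformly over $k$ and over all vectors of changepoints. To this accuracy, the optimal times are the completion times of a shortest-remaining-processing-time schedule. We prove that the square root cannot be improved if the post-change divergences are not all equal, because the sensor must keep watching easy streams while it confirms a change in a hard one. For changepoint vectors that stay away from finitely many coincidences, we determine the exact constant of the minimax regret and show that the same policy attains it. This constant is the root of an explicit equation involving the ladder variables of the log-likelihood ratios.
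\end{abstract}

\section{Introduction}
Suppose that one sensor is responsible for several components, each of which can fail at some point. Every failure needs its own alarm, and the remaining components still need to be monitored afterwards. Since a reliable alarm takes many observations, a second failure may occur while the first is being confirmed. The sensor must then decide which failure to confirm first. It must also notice that there is a decision to make, and the observations it spends on looking for new failures are taken away from the one at hand.

Most work on change detection with sampling control concerns a single change and a single alarm. When exactly one stream is affected, a CUSUM rule that visits the streams cyclically has a worst-case delay within a constant of the optimum \cite{XMM}. Extensions cover unknown post-change parameters, dependent streams and general sensing actions \cite{XM,CFT,VFM,GLS,KHH,DZ}; see \cite{HK} for a survey. Stream-specific changepoints have been studied mainly in Bayesian models with error metrics of false discovery type \cite{CZP,NHK,CL}, including the case where only a fraction of the streams is observed \cite{NHK}. To our knowledge, the optimal detection times for a given vector of changepoints have not been characterized under a sampling constraint.

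Our starting point is the work of Xing and Fellouris \cite{XF}, in which each stream is a signal from the beginning or a noise forever. They proposed to evaluate a policy by the time of its $k$th signal declaration. They showed that one policy is first-order optimal for all $k$ at once, essentially by testing the signals from the easiest to the hardest. Related criteria appear in good-arm identification \cite{Kano,Cho}, and index rules for ordering tests appear in \cite{CZS}. In all these problems the state of a stream is fixed, so that a short initial exploration settles the order of the tests. This is no longer so when signals can appear at any time.

We study the criteria of \cite{XF} for $K$ independent streams with arbitrary, unknown changepoints $\nu=(\nu_1,\ldots,\nu_K)$, some of which may be infinite. The number $K$ is fixed and the pre- and post-change densities are known. They have finite Kullback-Leibler (KL) divergences, and the log-likelihood ratios (LLRs) have finite second moments after the change. Every alarm is verified, and the probability of a false alarm at any given instant is at most $\alpha$. Let $a=|\log\alpha|$, and let $I_i$ be the post-change KL divergence of stream $i$. The \emph{regret} of a policy at $(\nu,k)$ is the excess of its expected $k$th detection time over that of the best policy designed for this particular pair. We obtain three results as $\alpha\to0$.

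First, simultaneous optimality survives in full. One policy has regret $O(\sqrt a)$ uniformly over all $\nu$ and $k$, whereas the optimal delays are of order $a$. The optimal detection times are those of a queue in which job $i$ arrives at time $\nu_i$, needs $a/I_i$ units of work, and the job with the shortest remaining processing time (SRPT) is always served.

Second, if the $I_i$ are not all equal, every policy has regret of order at least $\sqrt a$ for some $(\nu,k)$. Thus, the bounded excess delay that is possible with a single change has no analogue here.

Third, we find the exact constant. On changepoint vectors that are separated from a finite list of coincidences, the minimax regret is $\rho^*\sqrt a$ to leading order, in the limit as the required separation vanishes. The constant $\rho^*$ is given for every $K$ by a finite recursion over subsets of streams, and our policy attains it. For two streams with $I_1>I_2$,
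\[
\rho^*=\sqrt{\gamma_1\left(1/I_2-1/I_1\right)},
\]
where $\gamma_1$ is an explicit function of the first descending ladder variables of the LLR of stream $1$.

Several ingredients come from earlier work. The optimality of SRPT for deterministic jobs is due to Schrage \cite{Schrage}. Our policy uses the cyclic search of \cite{XMM} and a screening step in the spirit of Phase I in \cite{XF}. It also uses the idea of Banerjee and Veeravalli \cite{BV1,BV2} of leaving a stream alone for a time determined by the undershoot of its statistic. Inverse relations between sampling rate and delay for a single stream appear, in other formulations, in \cite{CT,Cao}. The main difficulty here is that these trade-offs are nested. How closely a stream must be watched depends on how much watching of other streams will be needed once it has changed. Our lower bound shows that no policy can avoid this accumulation of costs.

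Section \ref{sec:form} sets up the problem, and Section \ref{sec:lower} contains the lower bounds. The policy is described in Section \ref{sec:policy} and its optimality is stated in Section \ref{sec:opt}. Section \ref{sec:ex} gives examples and Section \ref{sec:conc} lists open questions. The longer proofs are in the appendices.

\section{Problem formulation}\label{sec:form}
Let $[K]:=\{1,\ldots,K\}$ and $\nu\in(\{0,1,\ldots\}\cup\{\infty\})^K$. Under $\Pro_\nu$, the observations $X_i(n)$, $i\in[K]$, $n\ge1$, are independent, and $X_i(n)$ has density $f_i$ if $n\le\nu_i$ and $g_i$ if $n>\nu_i$. We write $B:=\{i:\nu_i<\infty\}$. We assume throughout that, for every $i$,
\begin{equation}\label{assump}
I_i:=\int g_i\log\frac{g_i}{f_i}\in(0,\infty),\qquad
\int f_i\log\frac{f_i}{g_i}<\infty,\qquad
\int g_i\Big(\log\frac{g_i}{f_i}\Big)^2<\infty .
\end{equation}
We set $\mu_i:=1/I_i$ and $\mu(Q):=\sum_{i\in Q}\mu_i$.

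\subsection{Policies and false alarms}
At each instant $n\ge1$, a policy selects one stream $S(n)$, observes $X_{S(n)}(n)$, and may then raise an alarm for any streams. An alarm for stream $i$ at time $n$ is \emph{false} if $n\le\nu_i$ and \emph{true} otherwise. Each alarm triggers an inspection that tells the policy which is the case, and monitoring continues. All choices are based on past observations, past inspections and independent randomization.

We denote by $\Delta(\alpha)$ the class of policies for which
\begin{equation}\label{FA}
\Pro_\nu(\text{a false alarm is raised at time }n)\le\alpha\qquad\text{for all }n\text{ and }\nu .
\end{equation}
This is a local false alarm constraint, of the kind used in \cite{Lai}. It implies that the mean time to the first false alarm is at least $1/(2\alpha)$.

\subsection{Successive detection times}
For $i\in B$, let $\tau_i$ be the time of the first true alarm for stream $i$, at which we say that the stream is \emph{detected}. Let $T_1\le\cdots\le T_{|B|}$ be the ordered values of the $\tau_i$, and let $\nu_{(1)}\le\cdots\le\nu_{(|B|)}$ be the ordered finite changepoints. Then $T_k>\nu_{(k)}$, and the differences $T_k-\nu_{(k)}$ add up to the total delay $\sum_{i\in B}(\tau_i-\nu_i)$. Define
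\[
\cJ_{\nu,k}(\alpha):=\inf_{\pi\in\Delta(\alpha)}\Exp_\nu[T_k],\qquad 1\le k\le|B| .
\]
The infimum is taken separately for each $\nu$ and $k$, so it includes policies built with knowledge of both.

\subsection{Minimax regret}
We set $a:=|\log\alpha|$ and often use the rescaled changepoints $u=\nu/a$. Let
\[
\Lambda:=\Big\{\sum_{i\in[K]}e_i\mu_i:\ e\in\{-1,0,1\}^K\Big\}.
\]
A vector $u\in[0,\infty]^K$ is \emph{$\eta$-separated} if $|u_i-u_j-\lambda|\ge\eta$ for all $\lambda\in\Lambda$ and all $i\ne j$ with $u_i,u_j<\infty$. It is \emph{separated} if this holds for some $\eta>0$, which excludes only finitely many hyperplanes for each $B$. Separation rules out coincidences such as a change at the very moment when another change is due to be detected. We always take $\eta$ no larger than the smallest positive element of $\Lambda$.

Let $\cN_\eta$ be the set of $\nu$ with $B\neq\emptyset$ for which $\nu/a$ is $\eta$-separated, and define
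\[
\cR_\eta(\alpha):=\inf_{\pi\in\Delta(\alpha)}\ \sup_{\nu\in\cN_\eta}\ \max_{1\le k\le|B|}\big(\Exp_\nu[T_k]-\cJ_{\nu,k}(\alpha)\big).
\]
In particular, $\cR_0(\alpha)$ is the minimax regret over all changepoint vectors.

Unless stated otherwise, limits are taken as $\alpha\to0$, with $K$ and the densities fixed. The terms $O(\cdot)$ and $o(\cdot)$ are uniform in $k$, in the policy, and in $\nu$ over the stated range. They may depend on $\eta$.

\section{Universal lower bounds}\label{sec:lower}

\subsection{A scheduling benchmark}
Given $u$, consider a server that works at unit rate and may interrupt jobs. Job $i\in B$ is released at time $u_i$ and has size $\mu_i$. The \emph{SRPT schedule} always serves the released, unfinished job with the least remaining work, with ties broken by the smallest index. Its $k$th completion time is (Lemma \ref{lem:srpt})
\begin{equation}\label{ck}
c_k(u):=\min_{H\subseteq B,\ |H|=k}c(H;u),\qquad
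c(H;u):=\max_{\emptyset\ne Q\subseteq H}\Big(\min_{i\in Q}u_i+\mu(Q)\Big).
\end{equation}
We set $C_k(\nu):=a\,c_k(\nu/a)$. It follows from \eqref{ck} that
\begin{equation}\label{range}
a\min_i\mu_i\le C_k(\nu)-\nu_{(k)}\le a\,\mu([K]).
\end{equation}

\begin{theorem}\label{thm:LB}
(i) Uniformly over all $\nu$ and $k\le|B|$, we have $\cJ_{\nu,k}(\alpha)\ge C_k(\nu)-O(\sqrt a)$.

(ii) For every $\eta>0$, uniformly over $\nu\in\cN_\eta$ and $k\le|B|$, we have $\cJ_{\nu,k}(\alpha)=C_k(\nu)+o(\sqrt a)$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:lower} for the lower bounds and the end of Appendix \ref{app:upper} for the upper bound in (ii).
\end{IEEEproof}

\subsection{The cost of watching one stream}
Let $\lambda_i(n)$ be the LLR of $g_i$ against $f_i$ based on $n$ i.i.d.\ observations. We write $\Pro_f$ or $\Pro_g$ according to whether these have density $f_i$ or $g_i$. Define
\[
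\sigma_i:=\inf\{n\ge1:\lambda_i(n)\le0\},\qquad Y_i:=e^{\lambda_i(\sigma_i)},\qquad m_{i,r}:=\Exp_f[Y_i^r]\in(0,1),\quad r=1,2,
\]
and
\begin{equation}\label{gamma}
\gamma_i:=\frac{\Exp_f[\sigma_i]\,(1-m_{i,2})}{2\,(1-m_{i,1})^2}\in(0,\infty).
\end{equation}
Suppose that a policy may spend only $d$ instants elsewhere, on average, once stream $i$ has changed. The next lemma shows that it must then sample stream $i$ at a rate of at least about $\gamma_i/d$ before the change.

\begin{lemma}\label{lem:watch}
Fix $i$ and a filtration $(\cF_t)_{0\le t\le\ell}$. Let $s_t\in\{0,1\}$ be $\cF_{t-1}$-measurable and indicate whether stream $i$ is sampled at time $t$. Under $\Pro_\infty$, let each sampled observation have conditional density $f_i$. Let $\Theta_t$ be its likelihood ratio $g_i/f_i$ if $s_t=1$, and let $\Theta_t=1$ otherwise. For $0\le n<\ell$, let $\Pro_n$ have density $\prod_{t=n+1}^\ell\Theta_t$ with respect to $\Pro_\infty$, and put $D_n:=\sum_{t=n+1}^\ell(1-s_t)$. If $\Exp_n[D_n]\le d$ for all $n$, and $\Gamma\in\cF_0$, then
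\[
\Exp_\infty\Big[1_\Gamma\sum_{t=1}^\ell s_t\Big]\ge(\gamma_i-o(1))\,\frac{\ell}{d}
\]
as $d\to\infty$, $\ell/d\to\infty$ and $\Pro_\infty(\Gamma)\to1$, uniformly over the sampling rules.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:lower}.
\end{IEEEproof}

\subsection{A lower bound on the minimax regret}
Let $\cE(z):=\{i:\mu_i<z\}$. These are the streams whose change would interrupt a job with remaining work $z$. For $\rho\ge0$, set $\varphi_\rho(\emptyset):=0$ and define, by recursion on $|A|$,
\begin{equation}\label{rec}
W_{\rho,i}(A):=\sum_{l\in A}\int_0^{\mu_l}\varphi_\rho\big((A\setminus\{i\})\cap\cE(z)\big)\,dz\quad(i\in A),\qquad
\varphi_\rho(A):=\sum_{i\in A}\frac{\gamma_i}{(\rho-W_{\rho,i}(A))^+},
\end{equation}
where $\gamma_i/0=\infty$ and $(\rho-\infty)^+=0$. Finally, let
\begin{equation}\label{rho}
V_\rho:=\sum_{l\in[K]}\int_0^{\mu_l}\varphi_\rho(\cE(z))\,dz,\qquad \rho^*:=\min\{\rho\ge0:V_\rho\le\rho\}.
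\end{equation}

By induction on $|A|$, the functions $\varphi_\rho(A)$ and $W_{\rho,i}(A)$ are non-decreasing in $A$. As $[0,\infty]$-valued functions of $\rho$, they are continuous, non-increasing, and vanish as $\rho\to\infty$. If all $I_i$ are equal, then $V_\rho=0$ and $\rho^*=0$. Otherwise $V_0=\infty$, and $\rho^*>0$ is the unique root of $V_\rho=\rho$. Since $V_{\rho^*}<\infty$, we have
\begin{equation}\label{pos}
d_i(A):=\rho^*-W_{\rho^*,i}(A)>0\qquad\text{whenever } i\in A\subseteq\cE(\max_l\mu_l).
\end{equation}

To interpret the recursion, suppose that the regret must stay below $\rho\sqrt a$, and that $A$ is the set of unchanged streams that could interrupt the job in service. If $i\in A$ changes, the other streams of $A$ may follow one after another. Watching for them will consume $W_{\rho,i}(A)\sqrt a$ instants. Only $(\rho-W_{\rho,i}(A))\sqrt a$ instants are left for noticing the change in $i$. By Lemma \ref{lem:watch}, a fraction $\varphi_\rho(A)/\sqrt a$ of the time must therefore go to watching $A$. If all $K$ streams change in succession, from the hardest to the easiest, this costs $V_\rho\sqrt a$ in total, which must itself fit into the budget.

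\begin{theorem}\label{thm:minimaxLB}
We have
\[
\lim_{\eta\downarrow0}\ \liminf_{\alpha\to0}\ \cR_\eta(\alpha)/\sqrt a\ \ge\ \rho^* .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:lower}.
\end{IEEEproof}

\section{The proposed policy}\label{sec:policy}
The policy first flags a stream on moderate evidence, and then confirms the flagged streams in SRPT order. Its parameters are
\[
w:=\lceil a^2\rceil,\quad b:=6\log a,\quad \bar a:=a+\log w,\quad p_i:=\lceil a\mu_i\rceil,\quad
h_i(A):=\frac{2(1-m_{i,1})}{1-m_{i,2}}\,d_i(A)\sqrt a .
\]
Let $Z_i$ denote a random variable on $[0,1]$ with density $z\mapsto\Pro_f(1-Y_i>z)/(1-m_{i,1})$. An undetected stream is either \emph{flagged} or \emph{quiet}, and all streams are quiet at the start.

\subsection{Three local tests}
Each test uses fresh observations from one stream and has its own LLR, which starts at $0$.
\begin{itemize}
\item A \emph{probe} samples a quiet stream until the LLR leaves $(0,b)$. An upper exit flags the stream. After a lower exit, the \emph{outcome} $Y\in(0,1]$ is the exponential of the final LLR.
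\item A \emph{screen} samples a quiet stream until the LLR leaves $(-b,b)$. An upper exit flags the stream.
\item A \emph{confirmation} is opened when a stream is flagged. It may be interrupted and resumed, and it raises an alarm when its LLR reaches $\bar a$. If it has used $n$ observations of stream $j$, the \emph{remaining work} of $j$ is $y_j:=\max\{p_j-n,1\}$.
\end{itemize}

\subsection{The sampling rule}
\begin{enumerate}
\item \emph{Search.} While no stream is flagged, probe the quiet streams in cyclic order.
\item \emph{Confirm and watch.} While some stream is flagged, the \emph{current} stream $j$ is the flagged stream with the least remaining work, with ties broken by the smallest index. The \emph{watch set} is $A:=\{i\text{ quiet}:p_i<y_j\}$. An \emph{epoch} is a period in this step during which the set of detected streams, $j$ and $A$ stay the same. At the start of an epoch, give each $i\in A$ a timer equal to $h_i(A)$ times an independent copy of $Z_i$. Then repeat the following.
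\begin{itemize}
\item If some timer is non-positive, probe the first such stream $i$. If the probe has outcome $Y$, add $h_i(A)(1-Y)$ to this timer.
\item Otherwise, take one observation for the confirmation of $j$ and subtract $1$ from every timer.
\end{itemize}
\item \emph{Screen.} After a true alarm from a confirmation, screen every quiet stream once before continuing.
\item \emph{Safeguard.} If a confirmation gives a false alarm, or a stream has been flagged for $w$ instants without being detected, abandon all open tests and remove all flags. Then run an \emph{audit}: for each undetected stream $i$, take $2p_i$ fresh observations and raise an alarm if their LLR is at least $\bar a$. Return to step 1.
\end{enumerate}
Once all streams are detected, the sampling is arbitrary. Every watch set is contained in $\cE(\max_l\mu_l)$, so the timers are well defined by \eqref{pos}. The policy depends on neither $\nu$, $k$ nor $\eta$. We denote its detection times by $\hat\tau_i$ and $\hat T_k$.

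\section{Asymptotic optimality}\label{sec:opt}

\begin{theorem}\label{thm:UB}
For all sufficiently small $\alpha$, the proposed policy belongs to $\Delta(\alpha)$. Uniformly over all $\nu$ and $k\le|B|$,
\[
\Exp_\nu[\hat T_k]\le C_k(\nu)+O(\sqrt a).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:upper}.
\end{IEEEproof}

\begin{corollary}
Uniformly over all $\nu$ with $B\ne\emptyset$ and all $k\le|B|$,
\[
\frac{\Exp_\nu[\hat T_k-\nu_{(k)}]}{\inf_{\Delta(\alpha)}\Exp_\nu[T_k-\nu_{(k)}]}=1+O(a^{-1/2}),\qquad
\frac{\Exp_\nu\big[\sum_{i\in B}(\hat\tau_i-\nu_i)\big]}{\inf_{\Delta(\alpha)}\Exp_\nu\big[\sum_{i\in B}(\tau_i-\nu_i)\big]}=1+O(a^{-1/2}).
\]
\end{corollary}
\begin{IEEEproof}
The first claim follows from Theorems \ref{thm:LB}(i) and \ref{thm:UB} together with \eqref{range}. The second follows by summing over $k$.
\end{IEEEproof}

\begin{theorem}\label{thm:UB2}
For every $\eta>0$, uniformly over $\nu\in\cN_\eta$ and $k\le|B|$,
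\[
\Exp_\nu[\hat T_k]\le C_k(\nu)+(\rho^*+o(1))\sqrt a .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:upper}.
\end{IEEEproof}

\begin{corollary}\label{cor:main}
We have
\[
\lim_{\eta\downarrow0}\liminf_{\alpha\to0}\frac{\cR_\eta(\alpha)}{\sqrt{|\log\alpha|}}
=\lim_{\eta\downarrow0}\limsup_{\alpha\to0}\frac{\cR_\eta(\alpha)}{\sqrt{|\log\alpha|}}=\rho^*,
\]
and the proposed policy has regret at most $(\rho^*+o(1))\sqrt{|\log\alpha|}$ on $\cN_\eta$ for every $\eta>0$. If the $I_i$ are not all equal, the unrestricted minimax regret satisfies $\cR_0(\alpha)=\Theta(\sqrt{|\log\alpha|})$.
\end{corollary}
\begin{IEEEproof}
Theorems \ref{thm:LB}(ii), \ref{thm:minimaxLB} and \ref{thm:UB2} give the claims about $\cN_\eta$. For the last claim, Theorems \ref{thm:LB}(i) and \ref{thm:UB} give the upper bound, and the lower bound holds because $\cR_0\ge\cR_\eta$ and $\rho^*>0$.
\end{IEEEproof}

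\section{Examples}\label{sec:ex}
\emph{Changes at time zero.} If $\nu\in\{0,\infty\}^K$, then $C_k(\nu)$ is the sum of the $k$ smallest values of $a/I_i$, $i\in B$. This is the first-order optimum obtained in \cite{XF} under familywise error constraints.

\emph{Two streams.} Let $\mu_1<\mu_2$. If $\nu_2=0$ and $0<\nu_1<a(\mu_2-\mu_1)$, then $C_1(\nu)=\nu_1+a\mu_1<a\mu_2$. Hence it is not optimal, even to first order, to finish the confirmation of stream $2$ before turning to stream $1$. Here $\varphi_\rho(\{1\})=\gamma_1/\rho$ and $V_\rho=(\mu_2-\mu_1)\gamma_1/\rho$, so that $\rho^*=\sqrt{\gamma_1(\mu_2-\mu_1)}$.

\emph{Three streams.} Let $\delta_1:=\mu_2-\mu_1>0$ and $\delta_2:=\mu_3-\mu_2>0$. Then $W_{\rho,1}(\{1,2\})=0$ and $W_{\rho,2}(\{1,2\})=\delta_1\gamma_1/\rho$. Thus $(\rho^*)^2$ is the root $x>\delta_1\gamma_1$ of
\[
x=(2\delta_1+\delta_2)\gamma_1+\frac{\delta_2\gamma_2\,x}{x-\delta_1\gamma_1}.
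\]

\emph{Binary observations.} Let $f_i$ and $g_i$ be Bernoulli with parameters $q<1/2$ and $1-q$. Under $\Pro_f$, the variable $Y_i$ equals $q/(1-q)$ with probability $1-q$ and equals $1$ otherwise. Wald's identity gives $\Exp_f[\sigma_i]=(1-q)/(1-2q)$, and \eqref{gamma} becomes $\gamma_i=1/(2(1-2q)^2)$.

\section{Conclusion and future directions}\label{sec:conc}
With one sensor and known distributions, ignorance of the changepoints costs nothing to first order for any of the successive detection times. For unequal divergences, its worst-case cost is of order $\sqrt{|\log\alpha|}$, and on separated changepoint vectors the constant is $\rho^*$.

We have not determined the constant of the unrestricted regret $\cR_0$. Near a coincidence, the random fluctuations of the confirmation times affect which order is best, and they are also of order $\sqrt a$. Other open questions concern unknown post-change distributions and a growing number of streams. With several sensors the deterministic problem already changes character. For three unit jobs released together on two servers, the second completion can occur at time $1$ or the third at time $3/2$, but not both.

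\appendices

\section{The SRPT schedule}\label{app:srpt}
We describe a schedule by the vector of remaining works, with the value $\infty$ before release and $0$ after completion. Let $\Phi_k$ be the sum of its $k$ smallest entries, with $\Phi_0=0$. Then $\Phi_k=0$ exactly when at least $k$ jobs are complete. The release of a job of size $p$ has the effect
\begin{equation}\label{update}
\Phi_k\ \longmapsto\ \min\{\Phi_k,\ \Phi_{k-1}+p\}.
\end{equation}
The next lemma is classical \cite{Schrage}. We include the proof because we perturb it later.

\begin{lemma}\label{lem:srpt}
The SRPT schedule completes its $k$th job at time $c_k(u)$.
\end{lemma}
\begin{IEEEproof}
No schedule finishes all jobs in $H$ before $c(H;u)$, and serving them in order of release attains this time. Thus $c_k(u)$ is the earliest time at which $k$ jobs can be complete. Between releases, $\Phi_k$ decreases at rate at most $1$ under any schedule. Under SRPT it decreases at rate exactly $1$ whenever $0<\Phi_k<\infty$. Since \eqref{update} is monotone, SRPT minimizes every $\Phi_k$ at all times.
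\end{IEEEproof}

Let $x_u(t)$ be the remaining work of the job that SRPT serves at time $t$, with $x_u(t)=0$ if the server is idle. Define
\[
A_u(t):=\{i:u_i>t\}\cap\cE(x_u(t)).
\]

\begin{lemma}\label{lem:block}
Let $u$ be $\eta$-separated, with $\eta>0$.

(a) For each $k\le|B|$ there are a unique job $j=j(u,k)$ and a set $Q\ni j$ such that $c_k(u)=u_j+\mu(Q)$ and, during $[u_j,c_k(u)]$, SRPT serves exactly the jobs in $Q$, from start to finish.

(b) If the server is busy just before a release, with remaining work $x$, then $x\ge\eta$ and $|x-\mu_i|\ge\eta$ for all $i\in[K]$.

(c) If the server is busy just before $u_j$ in (a), with remaining work $x$, then $Q\subseteq\{i:u_i\ge u_j\}\cap\cE(x)$.

(d) The release and completion times are at least $\eta$ apart. At a completion time, the remaining works of two waiting jobs differ by at least $\eta$, unless the two jobs have equal sizes and neither has been served.
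\end{lemma}
\begin{IEEEproof}
(a) If job $l$ is started while job $o$ is partly served, then $l$ has less remaining work than $o$ until it is finished. Hence, between the start and the completion of any job, the server works only on jobs that start and finish in that interval. A job starts at its own release or at the completion of another job. Beginning with the job completed at $c_k(u)$, we join such intervals backwards until we reach a job $j$ that starts at its release. Uniqueness of $j$ follows from separation.

(b) Let the release occur at $u_l$. If we delete all releases at or after $u_l$, the job in service is completed at $u_l+x$. By (a), $x=u_j-u_l+\mu(Q)$ for some $j\ne l$ and some $Q$. Both $\mu(Q)$ and $\mu(Q)-\mu_i$ belong to $\Lambda$.

(c) The interrupted job waits with remaining work $x$ throughout $[u_j,c_k(u)]$. So every $l\in Q$ has $\mu_l\le x$, and $\mu_l<x$ by (b). Had such a job been released before $u_j$, it would have been preferred to the interrupted job.

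(d) Two releases are $\eta$ apart by separation, and a release and a completion are $\eta$ apart by (a). At a completion time, each waiting job has remaining work $\mu_l\ge\eta$ or a value $x$ as in (b), so completions are also $\eta$ apart. Two different sizes differ by at least $\eta$, and (b) compares a size with the remaining work of a partly served job. Finally, if $o$ and $l$ are both partly served and $l$ was started later, then $\mu_l$ is at most the remaining work $x$ of $o$. Hence $\mu_l\le x-\eta$ by (b).
\end{IEEEproof}

\section{Proof of the lower bounds}\label{app:lower}
For $\nu\in\cN_\eta$, $j=j(\nu/a,k)$ and $\delta>0$, define the \emph{waste}
\[
\Omega_\delta:=\#\big\{n\in(\nu_j,\ C_k(\nu)-\delta a]:\ \text{the condition }\nu_j\le\nu_{S(n)}<n\text{ fails}\big\}.
\]
The following lemma contains the lower bounds in Theorem \ref{thm:LB}.

\begin{lemma}\label{lem:waste}
For every policy in $\Delta(\alpha)$ and all $\nu$ and $k\le|B|$, we have $\Exp_\nu[T_k]\ge C_k(\nu)-O(\sqrt a)$. For fixed $0<\delta\le\eta/3$ and $\nu\in\cN_\eta$,
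\[
\Exp_\nu[T_k]\ge C_k(\nu)+\Exp_\nu[\Omega_\delta\wedge\delta a]-O(\log a).
\]
\end{lemma}
\begin{IEEEproof}
We may assume that $T_k<\infty$ almost surely. For $i\in B$, we realize the sampled post-change observations of stream $i$ as the initial terms of an infinite i.i.d.\ sequence, with LLR process $\lambda_i(\cdot)$. Let $M_i(n)$ be the number of these observations up to time $n$. Let $L_i$ be the first passage time of $\lambda_i$ to the level $a':=a-4\log a$.

Consider the event $\{\tau_i\le\nu_i+w,\ M_i(\tau_i)<L_i\}$, and let $\nu'$ be obtained from $\nu$ by setting $\nu_i'=\infty$. The event is determined by the history up to the first alarm for $i$ after $\nu_i$, excluding the result of its inspection. On the event, the likelihood ratio of this history under $\Pro_\nu$ against $\Pro_{\nu'}$ is less than $e^{a'}$. Under $\Pro_{\nu'}$ the alarm is false. By \eqref{FA}, the event has $\Pro_\nu$-probability at most $e^{a'}w\alpha=O(a^{-2})$. Let $G$ be the event that none of these events occurs, for $i\in B$. Put
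\[
\zeta:=\sum_{i\in B}\Big(\max_{n\le L_i}|n-\mu_i\lambda_i(n)|+4\mu_i\log a\Big).
\]
By Lemma \ref{lem:rw}(d), $\Exp_\nu[\zeta^2]=O(a)$. Also, $\sum_{l\in Q}L_l\ge a\mu(Q)-\zeta$ for every $Q\subseteq B$.

Let $u=\nu/a$ and let $H$ be the set of the first $k$ detected streams. The maximum defining $c(H;u)$ is attained by a set $Q'=\{l\in H:u_l\ge u_{j'}\}$ with $j'\in H$. On $G$, either some $l\in Q'$ has $\tau_l>\nu_l+w$, so that $T_k>\nu_{j'}+w$, or $T_k\ge\nu_{j'}+\sum_{l\in Q'}L_l$. In both cases, for small $\alpha$,
\begin{equation}\label{path}
T_k\ge a\,c(H;u)-\zeta\ge C_k(\nu)-\zeta\qquad\text{on }G.
\end{equation}
By \eqref{range}, we always have $T_k\ge C_k(\nu)-a\mu([K])$. The first claim follows.

For the second claim, let $F:=\{l\in B:\nu_l\ge\nu_j\}$, $n_l:=M_l(T_k)\wedge L_l$, and
\[
\xi:=\sum_{l\in F}\big(n_l-\mu_l\lambda_l(n_l)\big),\qquad
\zeta':=\sum_{l\in F}\mu_l\Big(4\log a-\inf_{n\ge0}\lambda_l(n)\Big).
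\]
Whether an observation is counted in $n_l$ is decided before it is taken, so Wald's identity gives $\Exp_\nu[\xi]=0$. Moreover, $|\xi|\le\zeta$, and $\Exp_\nu[\zeta']=O(\log a)$ by Lemma \ref{lem:rw}(a). We claim that, on $G':=G\cap\{\zeta\le\delta a\}$,
\begin{equation}\label{path2}
T_k-C_k(\nu)\ge\xi+(\Omega_\delta\wedge\delta a)-\zeta'.
\end{equation}
This is clear if $T_k\ge C_k(\nu)+2\delta a$. Otherwise, \eqref{path} gives
\[
0\le c(H;u)-c_k(u)=u_{j'}-u_j+\mu(Q')-\mu(Q)<\eta,
\]
with $Q$ as in Lemma \ref{lem:block}(a). Separation forces $j'=j$ and $\mu(Q')=\mu(Q)$. Thus $Q'=H\cap F$ and $\nu_j+a\mu(Q')=C_k(\nu)$. For $l\in Q'$ we have $\tau_l\le\nu_l+w$, so $n_l=L_l$ and $\lambda_l(n_l)\ge a'$. Since $T_k\ge C_k(\nu)-\delta a$ by \eqref{path}, counting the instants in $(\nu_j,T_k]$ gives
\[
T_k-\nu_j\ge\sum_{l\in F}n_l+\Omega_\delta=\xi+\sum_{l\in F}\mu_l\lambda_l(n_l)+\Omega_\delta\ge\xi+a\mu(Q')-\zeta'+\Omega_\delta .
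\]
This proves \eqref{path2}. The complement of $G'$ has probability $O(1/a)$, and there \eqref{path2} fails by at most $O(a)+\zeta$. Its contribution to the expectation is $O(1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:watch}]
We drop the index $i$. Let $\Pi_n$ be a product of $n$ independent copies of $Y$ under $\Pro_f$, with $\Pi_0=1$. For $r\ge0$, define
\[
\chi(r):=1-\big((1-r)^+\big)^2,\qquad v(r):=\sum_{n\ge0}\Exp[\chi(r\Pi_n)],\qquad \kappa_1:=\frac2{1-m_1},\qquad\kappa_2:=\frac2{1-m_2}.
\]
The function $\chi$ is concave and non-decreasing, with $0\le\chi(r)\le\min\{2r,1\}$. Hence $v$ is concave and non-decreasing, $0\le v(r)\le\kappa_1r$, and $v(r)/r\to0$ as $r\to\infty$ by dominated convergence. Termwise differentiation gives
\begin{equation}\label{v1}
v'(r)=2\sum_{n\ge0}\Exp[\Pi_n(1-r\Pi_n)^+]\ge\kappa_1-\kappa_2r .
\end{equation}

We next use the Wiener-Hopf factorization \cite[Ch.~VIII]{Asm}. Under $\Pro_f$, let $P$ be the law of $\lambda(1)$, let $G_-$ be the law of $\lambda(\sigma)$, and let $G_+$ be the defective law of the first strictly positive value of $\lambda(\cdot)$. With $\delta_0$ the unit mass at $0$, the factorization and the accompanying duality relation are
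\[
\delta_0-P=(\delta_0-G_+)*(\delta_0-G_-),\qquad 1-G_+(\mathbb R)=1/\Exp_f[\sigma].
\]
We integrate $x\mapsto v(re^x)$ against both sides. This is allowed because $v(r)\le\kappa_1r$ and $e^x$ has integral at most $1$ under each of $P$, $G_+$ and $G_-$. Since $v(r)-\Exp_f[v(rY)]=\chi(r)$, we obtain
\begin{equation}\label{v2}
v(r)-\Exp_f\big[v(re^{\lambda(1)})\big]=\chi(r)-\int\chi(re^x)\,G_+(dx)\le\chi(r)\big(1-G_+(\mathbb R)\big)\le\frac1{\Exp_f[\sigma]}.
\end{equation}

For $\epsilon>0$, define a scaled Shiryaev-Roberts statistic by $r_0=0$, $r_t^-=r_{t-1}+\epsilon$ and $r_t=r_t^-\Theta_t$. Then $r_t^-=\epsilon\sum_{n<t}\prod_{q=n+1}^{t-1}\Theta_q$. The usual change of measure for this statistic (cf.\ \cite{PT}) gives
\[
\sum_{t=1}^\ell\Exp_\infty[(1-s_t)r_t^-]=\epsilon\sum_{n<\ell}\Exp_n[D_n]\le\epsilon\ell d,\qquad \Exp_\infty[r_\ell\mid\cF_0]=\epsilon\ell .
\]
If $s_t=0$, concavity and \eqref{v1} give $v(r_t)-v(r_{t-1})\ge\epsilon(\kappa_1-\kappa_2r_t^-)$. If $s_t=1$, monotonicity and \eqref{v2} bound the conditional mean of this increment below by $-1/\Exp_f[\sigma]$. Thus
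\[
\Exp_\infty[v(r_t)-v(r_{t-1})\mid\cF_{t-1}]\ge\epsilon\kappa_1-\epsilon\kappa_2(1-s_t)r_t^--\Big(\frac1{\Exp_f[\sigma]}+\epsilon\kappa_1\Big)s_t .
\]
We multiply by $1_\Gamma$, sum over $t$, and apply Jensen's inequality to $v(r_\ell)$. This yields
\[
\Big(\frac1{\Exp_f[\sigma]}+\epsilon\kappa_1\Big)\Exp_\infty\Big[1_\Gamma\sum_ts_t\Big]\ge\big(\epsilon\kappa_1\ell-v(\epsilon\ell)\big)\Pro_\infty(\Gamma)-\epsilon^2\kappa_2\ell d .
\]
Take $\epsilon=\kappa_1/(2\kappa_2d)$. Then $\epsilon\to0$ and $\epsilon\ell\to\infty$, so the right side is $(1-o(1))\kappa_1^2\ell/(4\kappa_2d)$. Finally, $\Exp_f[\sigma]\kappa_1^2/(4\kappa_2)=\gamma$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:minimaxLB}]
The quantity $\cR_\eta$ does not decrease as $\eta$ decreases. Let $\rho$ be any finite number larger than the limit in the theorem. It suffices to show that $V_\rho\le\rho$. There are a sequence $\alpha\to0$, numbers $\eta_\alpha\to0$, and policies in $\Delta(\alpha)$ with regret at most $\rho\sqrt a$ on $\cN_{\eta_\alpha}$. We fix these policies. All statements below hold along every subsequence.

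\emph{Step 1: Preliminaries.} We write $\nu/a\to u$ if $\nu$ and $u$ have the same infinite coordinates and the other coordinates converge. For non-negative variables $X$ under such a sequence $\Pro_\nu$, let
\[
\langle X\rangle:=\inf_{\delta>0}\liminf\ \Exp_\nu[X\wedge\delta a]/\sqrt a .
\]
We have $\langle X+X'\rangle\ge\langle X\rangle+\langle X'\rangle$, because $(X+X')\wedge2\delta a\ge X\wedge\delta a+X'\wedge\delta a$. If $u$ is separated, then $\nu$ eventually lies in $\cN_\eta$ for a fixed $\eta>0$. By Theorem \ref{thm:LB}(ii) and Lemma \ref{lem:waste}, for any $k$,
\begin{equation}\label{budget}
\text{if, for each small $\delta$, eventually }X\le\Omega_\delta,\quad\text{then }\langle X\rangle\le\rho .
\end{equation}

A \emph{chain} from time $r$ through the jobs $l_1,\ldots,l_q$ releases $l_1$ at $r$. It releases each $l_{p+1}$ strictly before $r+\mu_{l_1}+\cdots+\mu_{l_p}$, by less than $\min_l\mu_l/2$. Suppose that no other job is released from $r$ on, and that every job present at $r$ has more remaining work than each $\mu_{l_p}$. Then SRPT serves $l_1,\ldots,l_q$ in this order, without interruption or idling. Whenever the next job of the chain is already waiting, $\cE(x_u(t))$ is empty.

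Let $N(s,t)$ be the number of instants in $(as,at]$ at which a stream is sampled before its change. We claim that, whenever $u$ is separated and $\nu/a\to u$,
\begin{equation}\label{claim}
\langle N(s,t)\rangle\ge\int_s^t\varphi_\rho(A_u(z))\,dz .
\end{equation}
We use induction on an upper bound $q$ for $|A_u(\cdot)|$ on $(s,t)$. The case $q=0$ is trivial.

Call $r$ \emph{exceptional} if $r-u_l\in\Lambda$ for some $l\in B$. There are finitely many such points. By Lemma \ref{lem:block}(a), applied also with later releases deleted, they include all releases, all completions and all discontinuities of $A_u$. By superadditivity and monotone convergence, we may assume that $[s,t]$ contains no exceptional point. Then $A_u$ equals a fixed set $A$ on $[s,t]$, with $|A|\le q$. Let $N_i$ be the number of observations from stream $i$ in $(as,at]$. It suffices to prove that
\begin{equation}\label{goal}
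\langle N_i\rangle\ge\gamma_i(t-s)/d\qquad\text{for all }i\in A\text{ and }d>(\rho-W_{\rho,i}(A))^+ .
\end{equation}

\emph{Step 2: A change in stream $i$ must be noticed quickly.} Divide $(as,at]$ into blocks of $\ell=\lceil a^{3/4}\rceil$ instants, discarding a remainder. Consider a block $(n_0,n_0+\ell]$ and $n_0\le n<n_0+\ell$. Let $\Pro_n$ be the law under which stream $i$ changes at $n$, the streams with $u_l<s$ keep their changepoints, and the others never change. Let $D_n$ count the instants in $(n,n_0+\ell]$ at which stream $i$ is not sampled. We show that, eventually,
\begin{equation}\label{quick}
\Exp_n[D_n]\le d\sqrt a\qquad\text{for all blocks and all }n .
\end{equation}

If not, then $\Exp_n[D_n]>d\sqrt a$ along a subsequence on which $n/a\to r\in[s,t]$. Define $u'$ as follows. Keep the coordinates $u_l<s$. Add a chain from $r$ through $i$ and then through $A\setminus\{i\}$ in non-increasing order of size. Set all other coordinates to $\infty$. Since $r$ is not exceptional and the later releases range over open intervals, we can make $u'$ separated. Choose $\nu'$ with $\nu'/a\to u'$, with $\nu'_i=n$, and with $\nu'_l=\nu_l$ when $u_l<s$. Then $D_n$ has the same law under $\Pro_{\nu'}$ and $\Pro_n$. As $D_n\le\ell=o(a)$, we get $\langle D_n\rangle\ge d$.

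Every job in $A$ is shorter than the remaining work of every job present at $r$. So, for a suitable $k$, we have $c_k(u')=r+\mu(A)$ and $j(u',k)=i$. Eventually $j(\nu'/a,k)=i$ as well, by continuity of $c_k$ and separation. While a job of the chain is served with remaining work $z$, the set $A_{u'}$ equals $(A\setminus\{i\})\cap\cE(z)$. This set has at most $q-1$ elements, and
\[
\int_r^{r+\mu(A)}\varphi_\rho(A_{u'}(z))\,dz=W_{\rho,i}(A).
\]
For $\delta<\epsilon$, the instants counted by $D_n$ and by $N(r+\epsilon,r+\mu(A)-\epsilon)$ are eventually distinct, and all of them count towards the waste $\Omega_\delta$ for $(\nu',k)$. We apply \eqref{budget} and the induction hypothesis, and then let $\epsilon\to0$. The result is $\rho\ge d+W_{\rho,i}(A)$, which contradicts the choice of $d$. This proves \eqref{quick}.

\emph{Step 3: Hence stream $i$ must be watched.} Fix $\delta>0$. Along a subsequence on which $\Pro_\nu(N_i\ge\delta a/2)$ stays away from $0$, we have $\Exp_\nu[N_i\wedge\delta a]/\sqrt a\to\infty$. We may therefore assume that this probability tends to $0$. For a block $\beta$, let $N_{i,\beta}$ be the number of observations from $i$ in it. Let $\Gamma_\beta$ be the event that the earlier blocks contain fewer than $\delta a/2$ such observations. Then $\Pro_\nu(\Gamma_\beta)\to1$ uniformly in $\beta$, and eventually
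\[
N_i\wedge\delta a\ge\sum_\beta1_{\Gamma_\beta}N_{i,\beta}.
\]

To remove the effect of inspections in a given block, modify the policy so that it withholds its first alarm for $i$ in the block, and from then on samples only $i$ and raises no alarms. This does not increase any $D_n$. By \eqref{FA}, it increases $\Exp_\nu[1_{\Gamma_\beta}N_{i,\beta}]$ by at most $\ell^2\alpha$. Under $\nu$, eventually no stream changes in $(as,at]$. Hence Lemma \ref{lem:watch} applies to the modified policy, with $\Pro_\infty=\Pro_\nu$. Together with \eqref{quick}, it gives
\[
\Exp_\nu[1_{\Gamma_\beta}N_{i,\beta}]\ge(\gamma_i-o(1))\,\ell/(d\sqrt a).
\]
Summing over the $(1-o(1))a(t-s)/\ell$ blocks proves \eqref{goal}, and hence \eqref{claim}.

\emph{Step 4: Conclusion.} Let $u$ be a separated chain from time $0$ through all $K$ jobs in non-increasing order of size, and take $k=K$. Then $A_u(t)=\cE(x_u(t))$, so the integral of $\varphi_\rho(A_u)$ over $[0,\mu([K])]$ is $V_\rho$. Applying \eqref{budget} and \eqref{claim} to $N(\epsilon,\mu([K])-\epsilon)$ and letting $\epsilon\to0$ gives $V_\rho\le\rho$.
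\end{IEEEproof}

\section{Proof of the upper bounds}\label{app:upper}
Throughout this appendix, $\alpha$ is small enough that $2\sum_ip_i\le w$, and $\|\cdot\|$ is the $L^2(\Pro_\nu)$ norm.

\subsection{An ideal run}
Fix $\nu$. A stream $l$ is \emph{pending} at instant $n$ if $\nu_l<n\le\tau_l$. An instant $n$ is \emph{critical} if $\nu_l-2w<n\le\tau_l$ for some $l\in B$. A flag on stream $i$ is \emph{false} if it is raised at a time $n\le\nu_i$, and \emph{correct} otherwise.

We give every test on stream $i$ an infinite i.i.d.\ $f_i$-sequence and an infinite i.i.d.\ $g_i$-sequence. The test reads from the first up to time $\nu_i$ and from the second afterwards. On the same randomness we define an \emph{ideal run}, which differs from the policy in two ways.
\begin{itemize}
\item A probe or screen that would raise a false flag at a critical instant ends without a flag. Such a probe is assigned the outcome $Y$ of its full $f_i$-sequence.
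\item A correct flag never triggers the safeguard.
\end{itemize}
A false flag, and any audit it causes, is over within $2w$ instants. Therefore, in the ideal run, no false flag or audit is present while a stream is pending, and a correct flag stays until detection.

Let $\tau^\circ_l$ and $T^\circ_k$ be the detection times of the ideal run. Let $L_l$ now denote the number of observations that the confirmation of a correctly flagged stream $l$ needs. By Lemma \ref{lem:rw}(d),
\begin{equation}\label{L}
\Exp_\nu[L_l]=a\mu_l+O(\log a),\qquad\|L_l-a\mu_l\|=O(\sqrt a).
\end{equation}
We redefine $y_l$ to be $\infty$ before time $\nu_l$, to be $p_l$ from then until $l$ is flagged, and to be $0$ after detection. While $l$ is correctly flagged, $y_l$ is its remaining work. An instant is \emph{lost} if some stream is pending and the observation does not reduce one of the smallest positive $y_l$. Let $\Xi$ be the number of lost instants.

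\begin{lemma}\label{lem:loss}
We have $T^\circ_k\le C_k(\nu)+K+\Xi$ and $\|\Xi\|=O(\sqrt a)$. While some stream is pending, the total time spent on screens, on probes in step 1, and on probes that use post-change observations has norm $O(b)$.
\end{lemma}
\begin{IEEEproof}
Let $\Phi_k(n)$ be computed from the $y_l$. Let $\Phi_k^*(n)$ be computed from the SRPT schedule with release times $\nu_l$ and sizes $p_l$. We claim that $\Phi_k(n)\le\Phi^*_k(n)+\Xi(n)$ for all $k$, where $\Xi(n)$ counts the lost instants up to $n$. The update \eqref{update} preserves these inequalities. At a lost instant, $\Phi_k$ does not increase and $\Phi_k^*$ falls by at most $1$. At any other instant, $\Phi_k$ falls by at least $1$ if $0<\Phi_k<\infty$. This proves the claim. By \eqref{ck}, $\Phi^*_k$ vanishes at a time $n^*\le C_k(\nu)+K$. So $\Phi_k$ vanishes after at most $\Xi(n^*)$ further instants that are not lost, and $T_k^\circ\le n^*+\Xi$.

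To bound $\Xi$, we use three facts. First, let $H_i$ be the number of probes of stream $i$ that begin after $\nu_i$. Each of them raises a flag with conditional probability at least $1-m_{i,1}$, by Lemma \ref{lem:rw}(c), so $H_i$ has a geometric tail. Second, from any state, the remaining duration of a probe or screen has conditional norm $O(b)$, by Lemma \ref{lem:rw}(b). By Minkowski's inequality, the total duration of a number of such tests that has a geometric tail also has norm $O(b)$. Third, at most $2K^2$ epochs have a correctly flagged current stream. Indeed, the current stream changes only after a flag or a detection, and in between the watch set can only shrink.

There are at most $K^2$ screens, and at most $H_i+1$ probes of stream $i$ use post-change observations. A period of step 1 with a pending stream begins at a changepoint or after a round of screens, so there are at most $2K$ such periods. Among any $K$ consecutive probes begun in such a period, one is counted by some $H_i$. This proves the last claim of the lemma. The other lost instants are of three kinds.

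(i) \emph{Probes in step 2 that use only pre-change observations.} An epoch with watch set $A\ne\emptyset$ contains at most $\max_lp_l$ confirmation observations. Let $i\in A$ and $h=h_i(A)$. The $f_i$-sequences of the successive probes of $i$ in this epoch define i.i.d.\ pairs $(\sigma^{(r)},Y^{(r)})$. As long as $i$ has not changed, it is probed when the number of confirmation observations in the epoch reaches $\lceil hU_r\rceil$, where
\begin{equation}\label{renewal}
U_r:=Z_i+\sum_{q=1}^r(1-Y^{(q)}),\qquad r\ge0 .
\end{equation}
The number of these renewal points in $[0,\max_lp_l/h]$ has norm $O(\sqrt a)$. By Wald's identities, so does the sum of the corresponding $\sigma^{(r)}$.

(ii) \emph{Confirmation observations while a quiet pending stream $i$ has $p_i<y_j$.} Such a stream is watched, and its timer never exceeds $h_i(A)=O(\sqrt a)$. So $O(\sqrt a)$ such observations are followed by a probe of $i$ or by the end of the epoch. Their total number is $O(\sqrt a)\sum_i(H_i+2K^2)$.

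(iii) \emph{Confirmation observations with $y_j=1$ that give no alarm.} There are $\sum_{l\in B}(L_l-p_l)^+$ of these, and \eqref{L} applies.
\end{IEEEproof}

\begin{lemma}\label{lem:couple}
The policy and the ideal run ever differ with probability $O(a^{-3})$, and $\Exp_\nu[\hat T_k]\le\Exp_\nu[T_k^\circ]+O(1/a)$.
\end{lemma}
\begin{IEEEproof}
While a stream is pending, each instant is lost or reduces some $y_i$. Hence $\tau_l^\circ-\nu_l\le\sum_ip_i+\Xi$. By Chebyshev's inequality, with probability $1-O(a^{-3})$ we have $\tau_l^\circ<\nu_l+w$ for all $l\in B$. On this event $T_k^\circ<\nu_{(k)}+w$, and the two runs can differ only if the policy raises a false flag in one of the intervals $(\nu_l-2w,\nu_l+w]$.

Probes and screens use consecutive instants. Summing over the stream and over the starting time of the test, the probability of a false flag at a given instant is at most
\[
\sum_i\sum_{r\ge1}\Pro_f(\lambda_i\text{ first reaches }b\text{ at step }r)\le Ke^{-b}.
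\]
Since $we^{-b}=O(a^{-4})$, the first claim follows.

Next, consider the policy in any state with a pending stream. We show that the expected time to the next true alarm is $O(w)$. An audit in progress ends within $w$ instants. If no stream is flagged, a flag appears after expected time $O(b)$, by the first two facts in the proof of Lemma \ref{lem:loss}. Once a stream is flagged, a true alarm occurs or an audit begins within $w$ instants. Each new audit detects the pending stream with probability at least $1/2$ for small $\alpha$, by the law of large numbers. This proves the bound $O(w)$. At most $K$ true alarms are needed, so at any time $n\ge\nu_{(k)}$ the conditional expectation of $(\hat T_k-n)^+$ is $O(w)$.

Let $n=\nu_{(k)}+w$. Let $\Gamma$ be the event that the runs differ by time $n$ or that $\hat T_k>n$. It is determined by the history of the policy up to $n$, and it has probability $O(a^{-3})$. Outside $\Gamma$ we have $\hat T_k=T_k^\circ$, and $\Exp_\nu[(\hat T_k-\nu_{(k)})1_\Gamma]=O(w)\Pro_\nu(\Gamma)=O(1/a)$.
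\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:UB}]
A false alarm at time $n$ comes from a confirmation or an audit test that took its first observation in $(n-w,n]$ and used only pre-change observations. At most one test takes its first observation at any instant. By Lemma \ref{lem:rw}(a), its LLR reaches $\bar a$ before the change with conditional probability at most $e^{-\bar a}$. So the probability in \eqref{FA} is at most $we^{-\bar a}=\alpha$. The bound on $\Exp_\nu[\hat T_k]$ follows from Lemmas \ref{lem:loss} and \ref{lem:couple}.
\end{IEEEproof}

\subsection{The second-order term}
Fix $\eta>0$, let $\nu\in\cN_\eta$, and put $u=\nu/a$. Let $\cG$ be the event on which the following hold: the two runs never differ, every screen begun after the changepoint of its stream raises a flag, and $\Xi+\sum_{l\in B}|L_l-p_l|\le a^{2/3}$. By \eqref{L} and Lemmas \ref{lem:loss}, \ref{lem:couple} and \ref{lem:rw}(a), we have $\Pro_\nu(\cG)\to1$ uniformly.

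\begin{lemma}\label{lem:track}
For small $\alpha$, on $\cG$, the successive correctly flagged current streams are the successive jobs served by the SRPT schedule for $u$. The switching times, the detection times and the finite values $y_l(n)$ are within $O(a^{2/3})$ of the corresponding quantities of this schedule, with time and work multiplied by $a$.
\end{lemma}
\begin{IEEEproof}
We use induction over the at most $2K$ releases and completions, which are $\eta$ apart by Lemma \ref{lem:block}(d). Between two of them, if the server is busy, the current stream has the smallest $y_l$ among the pending streams. So no pending stream is watched, no flag is raised, and the current stream stays the same. Its remaining work falls at every instant that is not lost.

Consider the release of a job $l$. Suppose first that the server is idle, or is busy with remaining work $x>\mu_l$. By Lemma \ref{lem:block}(b), stream $l$ then has the strictly smallest positive $y_l$, by a margin of order $a$. Every instant is lost until $l$ is flagged. This takes at most $a^{2/3}$ instants, during which no other confirmation ends, and then $l$ becomes current. If instead $x<\mu_l$, then $x\le\mu_l-\eta$, so $l$ is not watched and the current stream is unchanged.

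Consider a completion. Since $|L_l-p_l|\le a^{2/3}$, the current stream is detected within $O(a^{2/3})$ of the scaled completion time. If other streams are pending, the screens that follow are lost time. They therefore end before the next changepoint, and they leave exactly the pending streams flagged. By Lemma \ref{lem:block}(d), any two remaining works then differ by an amount of order $a$, or belong to unserved jobs of equal size. The policy and the schedule break such ties in the same way, so they select the same job.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:UB2}]
By Lemma \ref{lem:couple}, it suffices to bound $\Exp_\nu[T_k^\circ]$. Write $\varphi=\varphi_{\rho^*}$, take $j$ and $Q$ from Lemma \ref{lem:block}(a), and put
\[
\omega:=\int_{u_j}^{c_k(u)}\varphi(A_u(t))\,dt .
\]
By Lemma \ref{lem:track}, on $\cG$ we have
\begin{equation}\label{decomp}
T_k^\circ-C_k(\nu)=\sum_{l\in Q}(L_l-a\mu_l)+D+\Psi .
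\end{equation}
Here $\Psi$ is the time spent on probes and screens in $(\nu_j,T^\circ_k]$. The variable $D$ is the number of confirmation observations taken after $\nu_j$ and before $j$ is flagged. It is $0$ if the server is idle just before $u_j$.

\emph{Step 1: The time spent watching.} Consider an epoch with watch set $A$. Apply the law of large numbers to the pairs $(\sigma^{(r)},Y^{(r)})$ in \eqref{renewal}. The sum of the durations $\sigma^{(r)}$ of the probes that fall due during the first $s$ confirmation observations, over all $i\in A$, is
\begin{equation}\label{lln}
s\sum_{i\in A}\frac{\Exp_f[\sigma_i]}{h_i(A)(1-m_{i,1})}+o_P(\sqrt a)=\frac{s\,\varphi(A)}{\sqrt a}+o_P(\sqrt a),
\end{equation}
uniformly in $s\le\max_lp_l$. The number of relevant epochs is bounded. By Lemma \ref{lem:track}, the watch set at time $n\in(\nu_j,T_k^\circ]$ equals $A_u(n/a)$ except at $O(a^{2/3})$ instants. All other probes and screens take time $O_P(b)$, by Lemma \ref{lem:loss}. Hence
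\[
\Psi\le\omega\sqrt a+o_P(\sqrt a).
\]

\emph{Step 2: The time needed to notice the change.} Suppose that just before $u_j$ the server is busy with a job $o$ that has remaining work $x$. Let $A:=\{i:u_i\ge u_j\}\cap\cE(x)$, which contains $j$, and let $h:=h_j(A)$. By Lemmas \ref{lem:block}(b) and \ref{lem:track}, on $\cG$ the epoch in force at $\nu_j$ has current stream $o$, watch set $A$, and a set of detected streams that is determined by $u$. This epoch lasts until $j$ is flagged.

In the ideal run, an epoch with this description and a correct flag occurs at most once. Its starting time $\theta\le\infty$ is a stopping time. We may draw its timers and its infinite supply of $f$-sequences in advance, and these are independent of $\theta$. Let $s$ be the number of confirmation observations in this epoch up to time $\nu_j$. No watched stream has changed by then, so \eqref{lln} gives
\[
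s=s^*+o_P(\sqrt a),\qquad s^*:=\frac{(\nu_j-\theta)^+}{1+\varphi(A)/\sqrt a}.
\]
By the choice of the law of $Z_j$, the renewal process \eqref{renewal} of stream $j$ is stationary. It is independent of $s^*$. So the distance $Z^*$ from $s^*/h$ to the next renewal point has the law of $Z_j$. Also, with probability tending to $1$, no renewal point lies within $(|s-s^*|+1)/h$ of $s^*/h$. In that case no probe of $j$ is in progress at $\nu_j$, and the next one begins after $hZ^*+o_P(\sqrt a)$ confirmation observations.

Let $Y'_1,\ldots,Y'_R$ be the values of $Y$ given by the $g_j$-sequences of the probes of $j$ begun after $\nu_j$, before the first sequence with $\sigma=\infty$. Stream $j$ is flagged no later than by the probe that reads this last sequence. Therefore
\[
D\le D^*+o_P(\sqrt a),\qquad D^*:=h\Big(Z^*+\sum_{r=1}^R(1-Y'_r)\Big).
\]
Write $m_1,m_2$ for $m_{j,1},m_{j,2}$. By Lemma \ref{lem:rw}(c), $R$ is geometric, so $\|D^*\|=O(\sqrt a)$, and
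\[
\frac{\Exp_\nu[D^*]}h=\frac{\Exp_f[(1-Y_j)^2]}{2(1-m_1)}+\sum_{r\ge1}m_1^{r-1}\,\Exp_f[Y_j(1-Y_j)]
=\frac{1-2m_1+m_2}{2(1-m_1)}+\frac{m_1-m_2}{1-m_1}=\frac{1-m_2}{2(1-m_1)} .
\]
Thus $\Exp_\nu[D^*]=d_j(A)\sqrt a$. If the server is idle just before $u_j$, we set $D^*:=0$.

\emph{Step 3: Expectations.} By \eqref{decomp} and Steps 1 and 2, the variable
\[
\frac1{\sqrt a}\Big(T_k^\circ-C_k(\nu)-\sum_{l\in Q}(L_l-a\mu_l)-D^*-\omega\sqrt a\Big)^+
\]
tends to $0$ in probability, uniformly on $\cN_\eta$. It is bounded in $L^2$ by Lemma \ref{lem:loss} and \eqref{L}, so its mean tends to $0$. Using \eqref{L} again,
\[
\Exp_\nu[T_k^\circ]\le C_k(\nu)+\Exp_\nu[D^*]+\omega\sqrt a+o(\sqrt a).
\]

\emph{Step 4: The budget.} During $[u_j,c_k(u)]$, the remaining work of each $l\in Q$ runs once from $\mu_l$ down to $0$. If the server is idle just before $u_j$, then $A_u(t)\subseteq\cE(x_u(t))$ and the monotonicity of $\varphi$ give $\omega\le V_{\rho^*}\le\rho^*$. Otherwise, Lemma \ref{lem:block}(c) gives $Q\subseteq A$. Hence $x_u(t)<x$ and $A_u(t)\subseteq(A\setminus\{j\})\cap\cE(x_u(t))$ for $t\in(u_j,c_k(u))$. By \eqref{rec}, $\omega\le W_{\rho^*,j}(A)=\rho^*-d_j(A)$. In both cases $\Exp_\nu[D^*]+\omega\sqrt a\le\rho^*\sqrt a$.
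\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem \ref{thm:LB}(ii)]
Given $\nu\in\cN_\eta$, consider the policy that flags each $l\in B$ at the fixed time $\nu_l$ and uses no probes, screens or audits. It always confirms the flagged stream with the least remaining work, with ties broken by index, using the threshold $a+\log K$. It runs at most $K$ tests, so it belongs to $\Delta(\alpha)$ by Lemma \ref{lem:rw}(a).

Under $\Pro_\nu$, its only lost instants are the $\sum_l(L_l-p_l)^+$ of kind (iii), and \eqref{L} still holds. The proofs of Lemmas \ref{lem:loss} and \ref{lem:track} apply, with the flags raised at once. They give \eqref{decomp} with $D=\Psi=0$, on an event whose probability tends to $1$. Step 3 above then yields $\Exp_\nu[T_k]\le C_k(\nu)+o(\sqrt a)$.
\end{IEEEproof}

\section{A supporting lemma}
We collect standard facts about the LLR of one stream, and drop its index.

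\begin{lemma}\label{lem:rw}
Assume \eqref{assump}, and let $x\ge0$.

(a) $\Pro_f(\sup_n\lambda(n)\ge x)\le e^{-x}$ and $\Pro_g(\inf_n\lambda(n)\le-x)\le e^{-x}$.

(b) With $\varrho:=\int\sqrt{fg}<1$, both $\Pro_f(\lambda(n)>-x)$ and $\Pro_g(\lambda(n)<x)$ are at most $e^{x/2}\varrho^n$. Consequently, $\sigma$ has a geometric tail under $\Pro_f$. Moreover, for $b\ge1$, the time that an LLR started in $(-b,b)$ needs to leave this interval has $L^2$ norm $O(b)$, wherever the changepoint is.

(c) For bounded $\psi$, we have $\Exp_g[\psi(Y);\sigma<\infty]=\Exp_f[Y\psi(Y)]$. In particular, $\Pro_g(\sigma=\infty)=1-m_1$.

(d) Let $L$ be the first passage time of $\lambda$ to a level $a+O(\log a)$. Under $\Pro_g$, we have $\Exp_g[L]=a\mu+O(\log a)$, and both $\max_{n\le L}|n-\mu\lambda(n)|$ and $L-a\mu$ have $L^2$ norm $O(\sqrt a)$.
\end{lemma}
\begin{IEEEproof}
Part (a) is Ville's inequality, and (c) is Wald's likelihood ratio identity. The first claim in (b) is Markov's inequality applied to $e^{\pm\lambda(n)/2}$. Taking $x=0$ gives the tail of $\sigma$. Taking $x=2b$ bounds the pre-change and the post-change parts of the exit time.

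For (d), Lorden's inequality \cite{Lorden} bounds the mean overshoot of any positive level by $\Exp_g[(\lambda(1)^+)^2]/I$. Wald's identity then gives $\Exp_g[L]$. The process $n-\mu\lambda(n)$ is a centered random walk with finite variance, so Wald's second identity and Doob's inequality give the bound on its maximum. Finally, the squared overshoot is at most the sum of the first $L$ squared increments, which has mean $O(a)$. The bound on $L-a\mu=(L-\mu\lambda(L))+\mu(\lambda(L)-a)$ follows.
\end{IEEEproof}

\end{document}
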